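\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\bar{\mathbf{r}}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\ten}[1]{\underline{\mathbf{#1}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Convergence of Low-Rank Tensor Policy Evaluation via Elementary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rozada, Orejuela and Marques evaluate policies in finite-horizon Markov decision processes (MDPs) by fitting a low-rank tensor to the Bellman equations, one factor at a time. Their main theorem asserts that the loss does not increase, that the factors stay bounded, and that all limit points are stationary. We show that the second and third assertions are false under the printed hypotheses, and that the third can fail even when the second holds. We then prove all three under a uniform version of the rank hypothesis, which the original argument also needs. The proof uses only the Pythagorean theorem and continuity. On runs that outperform every model of lower rank, the uniform hypothesis is also necessary. Finally, we give a short direct proof of the convergence theorem for the stochastic algorithm, including its normalization step and replay buffer.
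\end{abstract}

\section{Introduction}

In a finite-horizon MDP, the value function (VF) of a policy has one entry for each state, action and time step. Rozada, Orejuela and Marques~\cite{rom} arrange these entries in a tensor, impose a PARAFAC model with $K$ components, and minimize the squared Bellman error $L$ by block-coordinate descent (BCD). We take their convergence guarantee for this method, \cite[Th.~1]{rom}, as the main theorem of that paper. It assumes that each least-squares (LS) subproblem has full column rank and that $L$ has a stationary point, and it draws three conclusions:
\begin{itemize}
\item[(C1)] the loss never increases along the iterates;
\item[(C2)] the sequence of factors is bounded;
\item[(C3)] the gradient of $L$ vanishes at all its limit points.
\end{itemize}
The argument in~\cite{rom} checks the hypotheses of a general theorem of Xu and Yin~\cite[Th.~2.8]{xy13}, which rests on the Kurdyka--\L{}ojasiewicz inequality.

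\vspace{.15cm}
\noindent\textbf{Contribution.}
Our aim is a simpler proof. No proof of the statement as printed can exist, because that statement is false. We therefore change one hypothesis, keep every conclusion, and show why a change is unavoidable.
\begin{enumerate}
\item We prove (C1)--(C3) when the rank condition holds uniformly over the iterations. It is required only in the first $D-2$ of the $D$ modes (Theorem~\ref{th:main}). The proof needs no \L{}ojasiewicz inequality, no Lipschitz estimate and no external convergence theorem.
\item We show that this condition is necessary on runs that outperform all models with $K-1$ components (Proposition~\ref{pr:rank}).
\item We construct two MDPs that meet the printed hypotheses. In one the factors diverge. In the other they are bounded and have a non-stationary limit point (Theorems~\ref{th:div} and~\ref{th:cyc}).
\item We treat the gradient variant in a few lines, and prove the stochastic guarantee \cite[Th.~5]{rom} directly (Theorem~\ref{th:sto}).
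\end{enumerate}

\vspace{.15cm}
\noindent\textbf{Prior work I: Convergence of block methods.}
The closest result is Uschmajew's~\cite[Th.~13]{usch}. For unnormalized alternating LS with a uniform rank condition in all modes, he obtains the stronger conclusion that the iterates converge to one point. His proof combines a decrease estimate, a Lipschitz bound on the gradient and the \L{}ojasiewicz inequality. The decrease estimate and the observation that uniform rank bounds the factors are in his Section~4, and we use both. In place of the other two ingredients we pass to the limit in the inequality that defines a block minimizer, as in~\cite[Prop.~2.7.1]{bert}. The idea that two blocks need no hypothesis is due to Grippo and Sciandrone~\cite{gs}. Theorem~\ref{th:main} is thus a short combination of known ideas. Rank conditions at limit points, like the one in Proposition~\ref{pr:rank}, appear in~\cite{ehk,yang}. For sampled updates, \cite{rom} relies on~\cite{xy15}, whereas we follow the classical analysis of gradient methods with errors~\cite{bt,mairal}.

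\vspace{.15cm}
\noindent\textbf{Prior work II: Degeneracy and cycling.}
Best low-rank tensor approximations may fail to exist, and minimizing sequences then have diverging components~\cite{tkl,paatero,dsl}. Our first example realizes a standard $2\times2\times2$ tensor of this kind as a VF. Powell~\cite{powell} showed that exact minimization over three blocks can cycle among non-stationary points. Our second example produces this behavior for a PARAFAC model in which every subproblem has a unique solution. We know of no earlier example with these properties.

\vspace{.15cm}
\noindent\textbf{Outline.}
Section~\ref{s:pre} fixes the notation. Section~\ref{s:exact} covers known dynamics and Section~\ref{s:sto} covers sampled transitions. The theorems are proved in the appendices. Appendix~\ref{a:main}, which contains the main proof, is independent of the others.

\section{Preliminaries}\label{s:pre}

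Vectors, matrices and tensors are written $\bq$, $\bQ$ and $\ten{Q}$, and tensors are identified with their vectorizations. The norm $\|\cdot\|$ is Euclidean (Frobenius), and $\|\cdot\|_2$ is the spectral norm of a matrix. A list $\cQ=(\bQ_1,\dots,\bQ_D)$ of factors with columns $\bq_d^1,\dots,\bq_d^K$ represents the tensor
\[
[[\cQ]]=\sum_{k=1}^K\bq_1^k\circ\cdots\circ\bq_D^k,
\]
where $\circ$ is the outer product. The rank of a tensor is the least number of terms in such a sum. We write $\bq_d$ for the vectorization of $\bQ_d$, and $\cQ[d\leftarrow\bZ]$ for $\cQ$ with its $d$-th factor replaced by $\bZ$.

\vspace{.15cm}
\noindent\textbf{Finite-horizon MDPs.}
Fix an MDP with finitely many states and actions, transition law $P$, reward $R$ and horizon $H$, and fix a policy $\pi=\{\pi_h\}_{h=1}^H$. Each state coordinate, each action coordinate and time is one mode of the value tensor, in this order, so $D\ge3$. Define the linear map
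\[
(\bP^\pi\ten{Q})(s,a,h)=\sum_{s'}P(s'|s,a)\,\ten{Q}(s',\pi_{h+1}(s'),h+1)
\]
for $h<H$, with value $0$ for $h=H$. It is nilpotent, so $\mathbf I-\bP^\pi$ is invertible. With $\br(s,a,h)=R(s,a)$, the VF is $\ten{Q}^\pi=(\mathbf I-\bP^\pi)^{-1}\br$. The Bellman error and the loss are
\[
\bd(\cQ)=\br-(\mathbf I-\bP^\pi)[[\cQ]],\qquad L(\cQ)=\tfrac1H\|\bd(\cQ)\|^2 .
\]
Since $[[\cQ]]$ is linear in each factor, for every $d$ we have
\begin{equation}\label{e:ls}
\bd(\cQ)=\br+\bC_d(\cQ)\,\bq_d,
\end{equation}
where the \emph{design matrix} $\bC_d(\cQ)$ is a polynomial in the other factors.

\section{Policy evaluation via low-rank tensors}\label{s:exact}

Section~\ref{ss:form} recalls the algorithm and Section~\ref{ss:bcd} states the corrected theorem. Section~\ref{ss:cex} gives the counterexamples, and Section~\ref{ss:gd} turns to gradient updates.

\subsection{Problem formulation}\label{ss:form}

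Sweep $m\ge1$ starts at $\cQ^{(m,0)}=\cQ^{(m-1)}$. For $d=1,\dots,D$, it adds an increment $\bD_d^{(m)}$ to $\bq_d$, which turns $\cQ^{(m,d-1)}$ into $\cQ^{(m,d)}$. The design matrix of this update is $\bC_d^{(m)}=\bC_d(\cQ^{(m,d-1)})$. The factors are then rescaled so that each has the geometric mean of their norms (all are set to zero if one vanishes). This leaves the tensor unchanged and gives $\cQ^{(m)}$.

In BCD policy evaluation (BCD-PE), each update minimizes $L$ over its factor. As in~\cite{rom}, the statements concern the infinite sequence obtained without a stopping test. The rank hypothesis of \cite[Th.~1]{rom} is the following.

\begin{assumption}[Rank at each iteration]\label{as:weak}
Every $\bC_d^{(m)}$ has linearly independent columns.
\end{assumption}

The other hypothesis, that a stationary point exists, always holds because $\nabla L(\mathbf 0)=\mathbf 0$.

\subsection{Block-coordinate descent}\label{ss:bcd}

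We replace Ass.~\ref{as:weak} with the following condition.

\begin{assumption}[Uniform rank]\label{as:unif}
There is $\gamma>0$ such that $\|\bC_d^{(m)}\bz\|\ge\gamma\|\bz\|$ for all $\bz$, all $m\ge1$ and all $d\le D-2$.
\end{assumption}

The argument in \cite[App.~B]{rom} needs this bound in all $D$ modes, in the form of strong-convexity constants that do not depend on $m$. For a state--action--time tensor with $D=3$, Ass.~\ref{as:unif} involves the state mode only.

\begin{theorem}\label{th:main}
Under Ass.~\ref{as:unif}, the iterates of BCD-PE satisfy (C1), (C2) and (C3), and their distance to the set of stationary points of $L$ tends to zero.
\end{theorem}

The proof is in Appendix~\ref{a:main}. The next two statements, proved in Appendix~\ref{a:rank}, describe which runs the new assumption excludes.

\begin{lemma}\label{le:rank}
The matrix $\bC_d(\cQ)$ has full column rank if and only if the $K$ tensors $\ten{U}_k=\mathop{\circ}_{j\ne d}\bq_j^k$ are linearly independent. This is the case whenever $[[\cQ]]$ has rank $K$.
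\end{lemma}

\begin{proposition}\label{pr:rank}
For any run of BCD-PE, each limit point whose tensor has rank $K$ is stationary. If all limit points are of this kind and Ass.~\ref{as:weak} and (C2) hold, then Ass.~\ref{as:unif} holds.
\end{proposition}

Suppose that a run satisfies Ass.~\ref{as:weak} and that its loss falls below the infimum over models with $K-1$ components. All its limit points then have tensors of rank $K$. For such a run, (C1)--(C3) hold \emph{if and only if} Ass.~\ref{as:unif} does.

\subsection{Why the hypothesis must change}\label{ss:cex}

Conclusion (C1) needs no hypothesis. Neither of the other two follows from Ass.~\ref{as:weak}.

\begin{theorem}\label{th:div}
There is an MDP with two states, two actions and $H=2$, and a policy, for which the following holds with $K=2$. The open set $\Omega=\{\cQ:L(\cQ)<1/40\}$ is non-empty and contains no stationary point. Every run of BCD-PE started in $\Omega$ satisfies Ass.~\ref{as:weak}, and $\|\bQ_d^{(m)}\|\to\infty$ for all $d$.
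\end{theorem}

Adding boundedness to the hypotheses would not save (C3).

\begin{theorem}\label{th:cyc}
There is an MDP with $H=2$, and a run of BCD-PE with $K=3$, that satisfies Ass.~\ref{as:weak} and (C2) and has a non-stationary limit point.
\end{theorem}

The proofs are in Appendices~\ref{a:div} and~\ref{a:cyc}. They expose two invalid steps in \cite[App.~B]{rom}. First, factors of equal norm that represent a bounded tensor can be unbounded, because large components can cancel. Second, a smallest singular value that is positive at each iteration can tend to zero.

\subsection{Gradient updates}\label{ss:gd}

The gradient variant uses
\[
\bD_d^{(m)}=-2\alpha(\bC_d^{(m)})^\top\bd(\cQ^{(m,d-1)}),
\]
and \cite[Th.~2]{rom} asserts (C1)--(C3) for small $\alpha>0$. Theorem~\ref{th:div} refutes this for every $\alpha$: any sequence that starts in $\Omega$ and satisfies (C1)--(C3) would yield a stationary point in $\Omega$.

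The conclusions do hold on runs that satisfy Ass.~\ref{as:unif} and $\alpha\|\bC_d^{(m)}\|_2^2\le1/2$ for all $m$ and $d$. By \eqref{e:ls}, an update with increment $\bD$ and design matrix $\bC$ lowers $\|\bd\|^2$ by
\[
\|\bD\|^2/\alpha-\|\bC\bD\|^2\ge\|\bD\|^2/(2\alpha).
\]
This gives (C1) and $\bD_d^{(m)}\to\mathbf0$. Since $\bD_d^{(m)}=-\alpha H\nabla_{\bq_d}L(\cQ^{(m,d-1)})$, continuity gives (C3). Step~2 of Appendix~\ref{a:main} gives (C2), and only this step uses Ass.~\ref{as:unif}.

\section{Stochastic policy evaluation}\label{s:sto}

When $P$ is unknown, independent episodes under $\pi$ supply transitions $\sigma=(s,a,r,s',a',h)$, which range over a finite set. Let $\xi$ be the law of the transition at a uniformly random time in an episode. For $\ten{Q}=[[\cQ]]$, extended by zero to time $H+1$, put
\[
f_\sigma(\cQ)=\big(r+\ten{Q}(s',a',h+1)-\ten{Q}(s,a,h)\big)^2
\]
and $L_\xi=\sum_\sigma\xi(\sigma)f_\sigma$.

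At iteration $m$, the stochastic method \cite[Alg.~3]{rom} appends the $m$-th observed transition to a buffer and draws $\hat\sigma_m$ uniformly from the buffer. It performs one sweep of block gradient steps on $f_{\hat\sigma_m}$ with a prescribed step size $\alpha_m>0$, and normalizes.

\begin{assumption}[Bounded iterates]\label{as:bdd}
There is a constant $\rho$ with $\|\bQ_d^{(m)}\|\le\rho$ for all $d$ and $m$.
\end{assumption}

This is the boundedness hypothesis of \cite[Th.~5]{rom}. We read the bound as non-random, as the proof in~\cite{rom} does when it derives its constants from it.

\begin{theorem}\label{th:sto}
Under Ass.~\ref{as:bdd}, if $\sum_m\alpha_m=\infty$ and $\sum_m\alpha_m^2<\infty$, then $\E\|\nabla L_\xi(\cQ^{(m)})\|\to0$.
\end{theorem}

The proof is in Appendix~\ref{a:sto}. It accounts for the normalization, and it does not treat the buffer draws as independent samples from $\xi$.

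\section{Conclusion}

The convergence theorem for BCD-PE is false under a rank condition imposed at each iteration separately, since the factors can diverge or cycle. Under a uniform condition, all its conclusions follow from one orthogonality relation and a passage to the limit. The guarantee for the stochastic method holds for bounded iterates and also has a short proof. Like the original hypothesis, the uniform one is a property of the run. It would be useful to find conditions on the MDP that imply it.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{a:main}

\emph{Step 1: Monotonicity.}
Each update minimizes $L$ over a set that contains the current point, and normalization preserves $L$. So the loss is non-increasing along all intermediate iterates, and it has a limit $L_\infty\ge0$.

\emph{Step 2: Boundedness.}
By Ass.~\ref{as:unif}, \eqref{e:ls} and (C1),
\begin{align*}
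\gamma\|\bq_1^{(m)}\|\le\|\bC_1^{(m+1)}\bq_1^{(m)}\|&=\|\bd(\cQ^{(m)})-\br\|\\
&\le\|\bd(\cQ^{(0)})\|+\|\br\|.
\end{align*}
For $m\ge1$ all factors of $\cQ^{(m)}$ have the same norm, so (C2) holds.

\emph{Step 3: Stationarity.}
The LS residual $\bd(\cQ^{(m,d)})$ is orthogonal to the range of $\bC_d^{(m)}$. By the Pythagorean theorem,
\begin{equation}\label{e:pyth}
\tfrac1H\|\bC_d^{(m)}\bD_d^{(m)}\|^2=L(\cQ^{(m,d-1)})-L(\cQ^{(m,d)})\to0 .
\end{equation}
Hence $\bD_d^{(m)}\to\mathbf0$ for $d\le D-2$. Let $\cQ^{(m)}\to\cQ^\star$ along a subsequence. Then $L(\cQ^\star)=L_\infty$ and, along that subsequence,
\begin{equation}\label{e:lim}
\cQ^{(m+1,d-1)}\to\cQ^\star\qquad(d<D).
\end{equation}
Because the updates are exact, every $\bZ$ satisfies
\begin{align*}
L(\cQ^{(m+1,d-1)}[d\leftarrow\bZ])&\ge L(\cQ^{(m+1,d)})\ge L_\infty\quad(d<D),\\
L(\cQ^{(m)}[D\leftarrow\bZ])&\ge L(\cQ^{(m,D)})\ge L_\infty .
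\end{align*}
In the second line, the normalizing scalars of the first $D-1$ factors are absorbed into $\bZ$. In the limit, $L(\cQ^\star[d\leftarrow\bZ])\ge L(\cQ^\star)$ for all $d$ and $\bZ$. Thus $\cQ^\star$ minimizes $L$ in each factor, and $\nabla L(\cQ^\star)=\mathbf0$.

Finally, a bounded sequence approaches the set of its limit points, which gives the last claim. \hfill$\square$

\section{Proofs of Lemma~\ref{le:rank} and Proposition~\ref{pr:rank}}\label{a:rank}

The matrix $\bC_d(\cQ)$ sends a factor with columns $\bz_1,\dots,\bz_K$ to $-(\mathbf I-\bP^\pi)\sum_k\bz_k\circ\ten{U}_k$, with $\bz_k$ placed in mode $d$. As $\mathbf I-\bP^\pi$ is invertible, this map is injective exactly when the $\ten{U}_k$ are independent. If one $\ten{U}_k$ is a combination of the others, substituting it in $[[\cQ]]=\sum_k\bq_d^k\circ\ten{U}_k$ leaves $K-1$ terms. This proves the lemma, which is a standard fact about PARAFAC models.

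Now let $\cQ^{(m)}\to\cQ^\star$ along a subsequence, where $[[\cQ^\star]]$ has rank $K$. If $\cQ^{(m+1,d-1)}\to\cQ^\star$, then $\bC_d^{(m+1)}\to\bC_d(\cQ^\star)$, which has full column rank. By \eqref{e:pyth}, $\bD_d^{(m+1)}\to\mathbf0$, so $\cQ^{(m+1,d)}\to\cQ^\star$. Induction on $d$ yields \eqref{e:lim}, and the rest of Step~3 shows that $\cQ^\star$ is stationary.

For the second claim, suppose Ass.~\ref{as:unif} fails. By Ass.~\ref{as:weak}, for some $d$ the smallest singular value of $\bC_d^{(m+1)}$ tends to zero along indices $m\to\infty$. By (C2), we may assume that $\cQ^{(m)}$ converges along them. The induction above shows that $\bC_d^{(m+1)}$ tends to a matrix of full column rank, a contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{th:div}}\label{a:div}

Let states and actions lie in $\{0,1\}$. The reward is $1$ if $s\ne a$ and $0$ otherwise, the next state is $sa$, and the policy always plays $0$. The slices of $\ten{Q}^\pi$ at $h=1$ and $h=2$ are
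\[
\bS_1=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad
\bS_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]

\emph{Step 1: $\Omega$ is non-empty.}
The factors
\[
\bQ_1=\bQ_2=\begin{bmatrix}1/3&-1/3\\1&1\end{bmatrix},\quad
\bQ_3=\begin{bmatrix}2&-1\\3/2&-3/2\end{bmatrix}
\]
reproduce $\ten{Q}^\pi$ except for the value $1/9$ at $(s,a,h)=(0,0,1)$. Their loss is $1/162$.

\emph{Step 2: All factors are invertible on $\Omega$.}
Here $(\bP^\pi)^2=\mathbf0$ and $\|\bP^\pi\|_2=\sqrt3$. Hence $\ten{Q}^\pi-[[\cQ]]=(\mathbf I+\bP^\pi)\bd(\cQ)$ and
\[
\|\ten{Q}^\pi-[[\cQ]]\|^2\le(1+\sqrt3)^2\|\bd(\cQ)\|^2\le16L(\cQ).
\]
Suppose $\mathbf w^\top\bQ_d=\mathbf0$ for a unit vector $\mathbf w$. Contraction with $\mathbf w$ in mode $d$ annihilates $[[\cQ]]$, so the left side is at least $\mathbf w^\top\mathbf G_d\mathbf w$, where $\mathbf G_d$ is the Gram matrix of the two mode-$d$ slices of $\ten{Q}^\pi$:
\[
\mathbf G_1=\mathbf G_2=\begin{bmatrix}2&1\\1&3\end{bmatrix},\qquad
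\mathbf G_3=\begin{bmatrix}3&2\\2&2\end{bmatrix}.
\]
The eigenvalues of $\mathbf G_d$ are at least $\det\mathbf G_d/\operatorname{tr}\mathbf G_d\ge2/5$. Therefore $L(\cQ)\ge1/40$.

\emph{Step 3: No point of $\Omega$ is stationary.}
At a stationary point, $(\mathbf I-\bP^\pi)^\top\bd$ is orthogonal to every tensor obtained from some $\bq_1^k\circ\bq_2^k\circ\bq_3^k$ by replacing one vector. All eight tensors $\bq_1^i\circ\bq_2^j\circ\bq_3^l$ are of this form, since two of $i,j,l\in\{1,2\}$ agree. On $\Omega$ they form a basis, so $\bd=\mathbf0$.

Then $\bS_h=\bQ_1\boldsymbol\Lambda_h\bQ_2^\top$ with $\boldsymbol\Lambda_h$ diagonal, and $\bS_1\bS_2^{-1}=\bQ_1\boldsymbol\Lambda_1\boldsymbol\Lambda_2^{-1}\bQ_1^{-1}$ is diagonalizable. But $\bS_1\bS_2^{-1}=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ is not.

\emph{Step 4: Divergence.}
By monotonicity, all intermediate iterates and limit points of a run started in $\Omega$ lie in $\Omega$. Step~2 and Lemma~\ref{le:rank} give Ass.~\ref{as:weak}. A limit point would have invertible factors, hence a tensor of rank $2$. It would be stationary by Proposition~\ref{pr:rank}, contrary to Step~3. So there is no limit point, and the common norm of the factors tends to infinity. \hfill$\square$

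\section{Proof of Theorem~\ref{th:cyc}}\label{a:cyc}

We first construct the run for a strongly convex quadratic $f$ of a third-order tensor, and then realize $f$ as a Bellman loss. Two components perform the matrix power method. Their errors drive a vanishing third component around a cycle.

Unique block minimizers commute with rescalings of the factors by scalars of product one. We may therefore postpone normalization to the end of the proof.

\emph{Step 1: The quadratic.}
Let $\bT=\operatorname{diag}(1,1/2)$ and, for $t>0$,
\[
\bM_t=\frac{(1,t/2)^\top(1,t)}{1+t^2},\qquad\varphi(t)=\frac{3t}{4(1+t^2)}.
\]
Then $\bM_t$ is the matrix closest to $\bT$ with rows proportional to $(1,t)$, and $\bM_t^\top$ is the closest with columns proportional to $(1,t)^\top$. Put $u(\bY)=Y_{21}-Y_{12}/2$ and $v(\bY)=u(\bY^\top)$. Then $u(\bM_t)=0$ and $v(\bM_t)=\varphi(t)$.

In $\ten{X}\in\mathbb R^{6\times6\times6}$, single out three $2\times2$ matrices and one entry:
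\begin{align*}
\bY&=\ten{X}(1{:}2,1,1{:}2),&\bY'&=\ten{X}(3,3{:}4,3{:}4),\\
\bZ&=\ten{X}(5{:}6,5,5{:}6),&\zeta&=\ten{X}(5,6,5).
\end{align*}
Let $\mathbf x$ collect the remaining entries. Set $\ell_0=2\eta\,u(\bY)$ and $\ell_1=\eta\,(4v(\bY)-3v(\bY'))$, and define
\begin{align*}
f(\ten{X})={}&\|\bY-\bT\|^2+\|\bY'-\bT\|^2+(\zeta-1)^2+\|\mathbf x\|^2\\
&+\left\|\bZ-\begin{bmatrix}\ell_0&\ell_1\\\ell_1&\ell_0\end{bmatrix}\right\|^2-\ell_0^2-\ell_1^2 .
\end{align*}
The Hessian is $2\mathbf I$ at $\eta=0$. Fix $\eta>0$ small enough that $f$ is strongly convex.

\emph{Step 2: One sweep.}
Start with three rank-one terms supported on $\bY$, $\bY'$ and $\bZ$, respectively. Let $\bY=\bY'=\bM_{2t}^\top$, and let $\bZ$ have a single non-zero entry, which is on the diagonal and equals $\ell_0$. We claim that the sweep proceeds as follows:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
&\bY&\bY'&\ell_0/\eta&\ell_1/\eta\\\hline
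\text{start}&\bM_{2t}^\top&\bM_{2t}^\top&2\varphi(2t)&0\\
d=1&\bM_t&\bM_{2t}^\top&0&4\varphi(t)\\
d=2&\bM_t&\bM_t&0&\varphi(t)\\
d=3&\bM_{t/2}^\top&\bM_{t/2}^\top&2\varphi(t/2)&0
\end{array}
\]
In each row, $\bZ$ has a single non-zero entry, equal to whichever of $\ell_0,\ell_1$ is non-zero.

In every update, the three fixed tensors $\ten{U}_k$ are non-zero and have disjoint supports, so the minimizer is unique. Factor entries that would extend a term beyond its own matrix affect only $\mathbf x$, and so they remain zero. For $d=2$ this uses that the entry of $\bZ$ is then off the diagonal, which puts $\zeta$ out of reach.

For $d=1$, one column of $\bZ$ is free and matches its target. The other column is zero, and its error cancels $-\ell_0^2-\ell_1^2$. What remains to be minimized is $\|\bY-\bT\|^2+\|\bY'-\bT\|^2$. Thus $\bY$ becomes $\bM_t$. The matrix $\bY'$ can only be rescaled, and its scale is already optimal. Now $\ell_0=0$, so the entry of $\bZ$ moves off the diagonal within its column.

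For $d=2$, the matrix $\bY$ can only be rescaled, so $\ell_0$ stays zero. The one free entry of $\bZ$ matches $\ell_1$, and the second line of $f$ again vanishes. Thus $\bY$ is unchanged and $\bY'$ becomes $\bM_t$.

For $d=3$, one row of $\bZ$ is free, with the same cancellation as for $d=1$. Both $\bY$ and $\bY'$ become $\bM_{t/2}^\top$. Now $\ell_1=0$, so the entry of $\bZ$ moves to the diagonal within its row.

This proves the claim. The sweep ends in the starting configuration, with $t/4$ in place of $t$ and with the other diagonal position of $\bZ$ occupied.

\emph{Step 3: The limit.}
An update multiplies the norm of a factor column by the same ratio as the norm of its rank-one term. By the table, every such ratio is $1+O(t^2)$, except that $\bq_2^3$ is multiplied by $1/4$. Since $t$ decays geometrically, $\bq_2^3\to\mathbf0$ and the other eight column norms have positive limits.

Take a limit point along the sweeps that end with $Z_{11}\ne0$. There, $\bq_1^3$ and $\bq_3^3$ are non-zero multiples of the fifth coordinate vector, and $\zeta=0$. The derivative of $f$ with respect to $\bq_2^3(6)$ is $-2\bq_1^3(5)\bq_3^3(5)\ne0$.

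\emph{Step 4: Realization as an MDP.}
For large $N$, the quadratic $Nf(\ten{X})-\|\ten{X}\|^2$ is strongly convex, so
\[
Nf(\ten{X})=\text{const}+\|\ten{X}\|^2+\sum_{j=1}^J\big(r_j+\langle\ten{W}_j,\ten{X}\rangle\big)^2 .
\]
Replacing each square $y^2$ by $n^2$ copies of $(y/n)^2$, we may assume $\sum_{\mathbf i}|\ten{W}_j(\mathbf i)|\le1$.

Let $I=\{1,\dots,6\}$ and $E=(\{1,\dots,J\}\times\{\pm1\})\cup\{*\}$. Take one action, $H=2$, and three state coordinates. The first ranges over $(I\times\{\pm1\})\sqcup E$, and the other two over $I\sqcup E$. For $\mathbf i\in I^3$, write $(\mathbf i,\epsilon)$ for the state $((i_1,\epsilon),i_2,i_3)$.

For $e=(j,\epsilon)$, the state $(e,e,e)$ has reward $\epsilon r_j$. It moves to $(\mathbf i,\epsilon\operatorname{sgn}\ten{W}_j(\mathbf i))$ with probability $|\ten{W}_j(\mathbf i)|$, and to $(*,*,*)$ with the remaining probability. Every other state has reward $0$ and moves to $(*,*,*)$.

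We \emph{lift} three factors of $\ten{X}$ to five factors for this MDP. Row $(i,\epsilon)$ of the first factor is $\epsilon$ times the old row $i$. The second and third keep their old rows, and all rows indexed by $E$ are zero. The action factor is $(1,1,1)$. The time factor has rows $(0,0,0)$ and $(1,1,1)$.

If one factor of a lift is changed arbitrarily, the resulting tensor $\ten{Q}$ still vanishes at all states $(e,e,e)$ with $e\in E$. Omitting the action index, we obtain
\begin{multline}\label{e:lift}
2L=\text{const}+\|\ten{Q}\|^2\\
+\sum_{j,\epsilon}\Big(\epsilon r_j+\sum_{\mathbf i}|\ten{W}_j(\mathbf i)|\,\ten{Q}\big((\mathbf i,\epsilon\operatorname{sgn}\ten{W}_j(\mathbf i)),2\big)\Big)^2 .
\end{multline}
On lifts, this reads $L=Nf+\text{const}$.

Along the lifted run, disjoint supports and Lemma~\ref{le:rank} give design matrices of full column rank in all five modes. Each block minimizer is therefore unique. Setting to zero the rows indexed by $E$, or by $h=1$, does not increase \eqref{e:lift}. In mode $1$, \eqref{e:lift} is also invariant under replacing each row $(i,\epsilon)$ by minus row $(i,-\epsilon)$.

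By uniqueness, the updates in modes $1$--$3$ produce lifts, and so they reproduce Step~2. The action and time updates can only rescale the three terms. This cannot improve on the preceding update of mode $3$, so they change nothing.

The lifted run is thus an unnormalized run of BCD-PE that satisfies Ass.~\ref{as:weak}. By Step~3, its five factor norms have positive limits and it has a non-stationary limit point. The normalizing scalars then have positive limits of product one. Such a rescaling is an invertible linear map that preserves $L$, so the normalized run is bounded and has a non-stationary limit point too. \hfill$\square$

\section{Proof of Theorem~\ref{th:sto}}\label{a:sto}

The $f_\sigma$ are finitely many polynomials and the iterates are bounded, so all implied constants below are non-random. We take $m$ large, so that $\alpha_m$ is small, and write $\mathbf g_m=\nabla L_\xi(\cQ^{(m-1)})$.

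\emph{Step 1: One iteration.}
The factors of $\cQ^{(m-1)}$ have a common norm $\nu\le\rho$. On bounded sets, a block gradient of $f_\sigma$ is bounded by a constant times the product of the norms of the other factors. By induction on $d$, each factor moves by $O(\alpha_m\nu)$ during the sweep. If $\nu=0$, nothing moves. Otherwise, normalization multiplies each factor by $1+O(\alpha_m)$. In both cases,
\begin{equation}\label{e:move}
\|\cQ^{(m)}-\cQ^{(m-1)}\|=O(\alpha_m).
\end{equation}
All block gradients are evaluated within $O(\alpha_m)$ of $\cQ^{(m-1)}$, and normalization preserves $L_\xi$. Taylor's formula gives
\begin{multline*}
L_\xi(\cQ^{(m)})=L_\xi(\cQ^{(m-1)})\\
-\alpha_m\langle\mathbf g_m,\nabla f_{\hat\sigma_m}(\cQ^{(m-1)})\rangle+O(\alpha_m^2).
\end{multline*}

\emph{Step 2: The buffer.}
Let $\xi_m$ be the empirical law of the first $m$ transitions. A given $\sigma$ occurs at most once in an episode, and it does so with probability $H\xi(\sigma)$. Hence $m\xi_m(\sigma)$ is within $1$ of a binomial variable with $\lfloor m/H\rfloor$ trials and this success probability. It follows that $\E\|\xi_m-\xi\|^2=O(1/m)$.

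Given the episodes and the earlier iterates, $\hat\sigma_m$ has law $\xi_m$. So $\nabla f_{\hat\sigma_m}(\cQ^{(m-1)})$ has conditional mean $\mathbf g_m+\mathbf b_m$ with $\E\|\mathbf b_m\|^2=O(1/m)$. Since $2\langle\mathbf g,\mathbf g+\mathbf b\rangle\ge\|\mathbf g\|^2-\|\mathbf b\|^2$,
\begin{multline*}
\tfrac12\alpha_m\E\|\mathbf g_m\|^2\le\E L_\xi(\cQ^{(m-1)})-\E L_\xi(\cQ^{(m)})\\
+O(\alpha_m^2+\alpha_m/m).
\end{multline*}
The error terms are summable and $L_\xi\ge0$. With $y_m=\E\|\mathbf g_m\|$, we obtain $\sum_m\alpha_my_m^2<\infty$.

\emph{Step 3: The limit.}
By \eqref{e:move}, $|y_{m+1}-y_m|=O(\alpha_m)$. Therefore
\[
|y_{m+1}^3-y_m^3|=O(\alpha_my_m^2+\alpha_m^3),
\]
which is summable. So $y_m$ converges, and its limit is zero because $\sum_m\alpha_m=\infty$. \hfill$\square$

\end{document}
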